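# Rank versus Indicators in Valid Inequalities for Quadratic Programming: Sharp Bounds and Approximate Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study valid inequalities for the set of points $(x,z,xx^T)$ with $0\le x\le z$ and $z\in\{0,1\}^n$. Dong and Linderoth showed that *lifted-posdiag-QPB* inequalities gain nothing from the indicators $z$, and that *lifted-concave-QPB* inequalities can be separated when few indicators appear. They asked which ranks are needed, and whether low rank helps separation. We first extend their posdiag theorem to all valid inequalities, with an explicit error term that vanishes in the posdiag case. We then show that, for $1\le k\le n$, the rank needed to generate the lifted-concave-QPB inequalities with at most $k$ indicators is exactly $\min\{n,2^k-1\}$. Our main result concerns the lifted-concave-QPB inequalities of rank at most $r$, with any number of indicators. For fixed $r$ and $\varepsilon\le 1/100$ and large $n$, the smallest semidefinite relaxation that enforces all of them, up to $\varepsilon$ times the trace of the quadratic part, has size $n^{\Theta(r/\varepsilon)}$. For fixed $r$ and $\varepsilon$, they can also be separated to this tolerance in polynomial time.

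**Keywords:** Mixed integer quadratic programs, Valid inequalities, Semidefinite programming, Separation, Sums of squares

## 1 Introduction

We consider mixed integer quadratic programs with indicator variables,

$$\min\{x^TQ_0x+c_0^Tx+d_0^Tz \mid A_0x+B_0z\le b_0,\ 0\le x\le z,\ z\in\{0,1\}^n\}. \tag{1}$$

The objective becomes linear once $xx^T$ is replaced by a matrix variable $X$. Relaxations of (1) then come from valid inequalities for

$$S:=\{(x,z,X)\mid 0\le x\le z,\ z\in\{0,1\}^n,\ X=xx^T\}.$$

If $Q_0\succeq0$, one may use instead the set $S^{\succeq}$, in which the last equation is weakened to $X\succeq xx^T$.

Dong and Linderoth [7] obtained inequalities for $S$ by lifting those of the continuous set **QPB** of Burer and Letchford [3]. Their Theorem 1 shows that the lifted-posdiag-QPB inequalities restrict $z$ only through $x_i\le z_i\le 1$. The lifted-concave-QPB inequalities, in contrast, describe $\mathbf{conv}(S^{\succeq})$ and include the perspective cuts [9]. Those with at most $k$ indicators can be separated by a semidefinite program (SDP) of size $n^{O(k)}$. Since rank one suffices for the concave inequalities of **QPB**, they asked how far this persists with indicators. They also asked how to separate inequalities of low rank.

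The convex hull is now understood for $n=2$; see [1], and [5] for the variant without upper bounds. The closest result to ours is by Zhang, Ouyang and Yang [20], who list all extreme inequalities for $n=2$ and show that rank two is needed. Another line of work convexifies the epigraph of one given quadratic, with compact formulations when its rank is small [2, 4, 19]. There the quadratic is fixed in advance, whereas separation must choose it, and a relaxation in $(x,z,X)$ must account for all choices at once. Dey et al. [6] proved that dense members of a particular family of cuts for binary quadratic programs are shallow. Our first theorem has a similar flavor.

The paper is organized as follows. Section 2 fixes notation and recalls the results of [7]. In Section 3 we show that any valid inequality can be reduced to $k$ indicators at an explicit additive cost (Theorem 1). The cost is zero in the posdiag case. In Section 4 we prove that, for $1\le k\le n$, rank $\min\{n,2^k-1\}$ is sufficient and necessary to generate the lifted-concave-QPB inequalities with at most $k$ indicators (Theorem 2).

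Section 5 treats lifted-concave-QPB inequalities of rank at most $r$ with arbitrarily many indicators, up to a tolerance of $\varepsilon$ times the trace. For fixed $r$ and $\varepsilon\le1/100$ and large $n$, the optimal size of an SDP relaxation enforcing them is $n^{\Theta(r/\varepsilon)}$ (Theorem 3). It follows that the cost in Theorem 1 is optimal up to an absolute constant. For fixed $r$ and $\varepsilon$ we also give a polynomial-time separation algorithm (Theorem 4). Section 6 lists some remaining questions.

## 2 Basic Properties

We write $e$ for the all-ones vector, $e_i$ for a unit vector, $\mathbf 1_U$ for the incidence vector of a set $U$, and $[n]=\{1,\dots,n\}$. Inequalities are written as

$$f(x,z,X):=Q\bullet X+\alpha^Tx+\delta^Tz+\gamma\ \ge 0, \tag{2}$$

and $f(x,z)$ abbreviates $f(x,z,xx^T)$. The inequality is *valid* if it holds on $S$. Its *rank* is the rank of the symmetric matrix $Q$, and its *indicators* are the indices $i$ with $\delta_i\ne0$.

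Our $Q$ is the matrix $-B$ of [7]. A valid inequality is therefore lifted-concave-QPB if $Q\succeq0$, and lifted-posdiag-QPB if $Q_{ii}\le0$ for all $i$. We drop the suffix "QPB" from now on. Below, **BQP** is the Boolean quadric polytope and $\mathbf{ADiag}(X)$ lists the entries of $X$ above the diagonal.

**Proposition 1 ([7], Theorem 1 and Proposition 6).** *The lifted-posdiag inequalities define the set*

$$\{(x,z,X)\mid (x,\mathbf{ADiag}(X))\in\mathbf{BQP},\ X_{ii}\le x_i\le z_i\le1\ \forall i\}.$$

*The lifted-concave inequalities define $\mathbf{conv}(S^{\succeq})$.*

We compare two families of relaxations:

- $\mathbf L_k$ is defined by all lifted-concave inequalities with at most $k$ indicators.
- $\mathbf R_r$ is defined by all lifted-concave inequalities of rank at most $r$.

By Proposition 1, $\mathbf L_n=\mathbf R_n=\mathbf{conv}(S^{\succeq})$.

We call a convex set $P\supseteq S$ an *$(r,\varepsilon)$-relaxation* if

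$$(x,z,X)\in P\ \Longrightarrow\ (x,z,X+\varepsilon I)\in\mathbf R_r .$$

Equivalently, $f\ge-\varepsilon\operatorname{tr}Q$ on $P$ for every lifted-concave inequality of rank at most $r$. The shift leaves $x$ and $z$ unchanged. Hence, for any linear constraints in (1), the bound obtained from $P$ is at least the bound from $\mathbf R_r$ minus $\varepsilon\operatorname{tr}Q_0$.

For $U\subseteq[n]$, let $F_U:=\{x\in[0,1]^n\mid x_i=0\ \forall i\in U\}$. An inequality whose indicators lie in $K$ is valid if and only if

$$f(x,e-\mathbf 1_U)\ge0\qquad\text{for all }U\subseteq K\text{ and }x\in F_U. \tag{3}$$

## 3 Beyond Lifted-Posdiag-QPB Inequalities

The next theorem applies to every valid inequality, including indefinite ones. Its proof keeps the largest items and rounds a solution with few fractional entries. This idea is familiar from approximation schemes for knapsack problems [10].

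**Theorem 1.** *Let (2) be valid, let $r\ge1$, and suppose that $Q$ has at most $r$ positive eigenvalues. Put $d_i=\max\{Q_{ii},0\}$. For $0\le k\le n$, let $K$ index $k$ largest values $d_i$, and let*

$$\eta:=\frac{r}{4(k+r)}\sum_{i=1}^n d_i .$$

*Then there are $\lambda,\mu\in\mathbb R^n_+$ and a valid inequality $g\ge0$, with the same matrix $Q$ and with all indicators in $K$, such that*

$$f+\eta=g+\lambda^T(z-x)+\mu^T(e-z). \tag{4}$$

*Proof.* For $i\notin K$ set $\lambda_i=\max\{\delta_i,0\}$ and $\mu_i=\max\{-\delta_i,0\}$. Set the other multipliers to zero, and define $g$ by (4). Thus $g-\eta$ arises from $f$ by replacing each $z_i$, $i\notin K$, with $x_i$ if $\delta_i\ge0$ and with $1$ otherwise. We must show that $g$ is valid.

Fix binary $z_K$ and $0\le x_K\le z_K$. Let $\varphi(y)$ be the value of $g(x,z)-\eta$ as a function of the remaining continuous variables $y\in[0,1]^{n-k}$. For binary $y$, this is the value of $f$ at a point of $S$, so $\varphi(y)\ge0$.

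Choose a minimizer $y$ of $\varphi$ whose set $J$ of fractional coordinates is as small as possible. The partial derivatives of $\varphi$ indexed by $J$ vanish at $y$. If a nonzero $v$ supported on $J$ had $v^TQv\le0$, moving along $v$ to the boundary would give a minimizer with fewer fractional coordinates. So $Q_{JJ}$ is positive definite, and $|J|\le r$.

Round the coordinates of $y$ independently to a binary vector $\tilde y$ with mean $y$. Then

$$0\le\mathbb E\,\varphi(\tilde y)=\varphi(y)+\sum_{i\in J}Q_{ii}y_i(1-y_i)\le\varphi(y)+\frac14\sum_{i\in J}d_i .$$

No $d_i$ with $i\in J$ exceeds any $d_i$ with $i\in K$. Since $|J|\le r$, it follows that $\sum_{i\in J}d_i\le\frac r{k+r}\sum_{i\in J\cup K}d_i$. Hence $\varphi\ge-\eta$. ∎

For a lifted-posdiag inequality every $d_i$ is zero. With $k=0$, equation (4) writes it as an inequality for **QPB** plus multiples of the bounds $x\le z\le e$. This recovers the conclusion of [7, Theorem 1] that such inequalities carry no further information about $z$.

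For a lifted-concave inequality we have $\sum_i d_i=\operatorname{tr}Q$. Each bound in (4) is itself a lifted-concave inequality with one indicator, so we obtain the following.

**Corollary 1.** *For $r,k\ge1$, the set $\mathbf L_k$ is an $\left(r,\frac{r}{4(k+r)}\right)$-relaxation.*

## 4 The Rank of Lifted-Concave-QPB Inequalities

Corollary 1 says that low rank can be approximately replaced by few indicators. We now show that few indicators can be replaced by low rank with no error, and we determine the rank required. The lower bound rests on the following construction.

**Proposition 2.** *Let $1\le k\le\rho\le\min\{n,2^k-1\}$. There is a lifted-concave inequality $f\ge0$ with exactly $k$ indicators and rank $\rho$ such that every valid inequality that is tight at all zeros of $f$ in $S$ is a multiple of $f$.*

*Proof.* See the appendix.

**Theorem 2.** *Let $1\le k\le n$ and $r\ge1$. Then*

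$$\mathbf R_r\subseteq\mathbf L_k\quad\Longleftrightarrow\quad r\ge\min\{n,2^k-1\}.$$

*If $r$ is smaller than this value, some lifted-concave inequality with $k$ indicators is not implied by all valid inequalities of rank at most $r$, even when those that are not lifted-concave are included.*

*Proof.* The inclusion is trivial for $r\ge n$, so suppose that $r\ge2^k-1$. Let $f\ge0$ be lifted-concave with indicators in $K$, where $|K|=k$, and write $Q=A^TA$. For $U\subseteq K$, let $p_U$ minimize $f(\cdot,e-\mathbf 1_U)$ over $F_U$. Let $\Pi$ be the orthogonal projection onto the span of the vectors $A(p_U-p_\emptyset)$. Its rank is at most $2^k-1$. Put

$$s(x):=\|(I-\Pi)A(x-p_\emptyset)\|^2 .$$

Both $s$ and its gradient vanish at every $p_U$. The function $f-s$ is convex in $x$, with matrix $A^T\Pi A$. By the first-order optimality condition, $p_U$ still minimizes $(f-s)(\cdot,e-\mathbf 1_U)$ over $F_U$, with the same value. By (3), the linearization of $f-s$ is a lifted-concave inequality of rank at most $2^k-1$. The linearization of $s$ is a sum of lifted-concave inequalities of rank at most one. Thus $f\ge0$ on $\mathbf R_r$.

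Now let $r<\rho:=\min\{n,2^k-1\}$, and take $f$ from Proposition 2. Choose finitely many zeros of $f$ in $S$ whose affine hull contains all such zeros, and let $p^*$ be their average. A valid inequality that is tight at $p^*$ is tight at all zeros of $f$ in $S$, so it is a multiple of $f$.

The valid inequalities of rank at most $r$ with coefficient vector of norm one form a compact set, and none of them is tight at $p^*$. They therefore all hold on a common neighborhood of $p^*$. Since $f(p^*)=0$ and $f$ is not constant, this neighborhood contains points with $f<0$. ∎

In particular, full rank is needed as soon as $\lceil\log_2(n+1)\rceil$ indicators may appear. The case $k=n=2$ recovers the necessity of rank two proved in [20].

*Example 1 (Rank three with two indicators).* Let $n=3$ and $s_i=x_i-\frac12$. The construction in the appendix gives the linearization of

$$\frac{31}{960}\left(31s_1^2-2s_1s_2+31s_2^2\right)+\left(x_3-\frac{x_1+x_2}2+\frac18\right)^2\ \ge\ \frac{2-z_1-z_2}4 .$$

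Without the last square on the left, the inequality would fail by $1/64$ at $z_1=z_2=0$. Since $x_3\ge0$, that square supplies the missing amount. It vanishes at the minimizers for the other three values of $(z_1,z_2)$.

## 5 Tractability of Low-Rank Lifted-Concave-QPB Inequalities

A set has an *SDP formulation of size $s$* if it is an affine image of an affine section of the cone of $s\times s$ positive semidefinite matrices. The sizes of diagonal blocks add, and a linear inequality counts as a block of size one.

**Theorem 3.** *There is an absolute constant $c>0$ such that the following holds for every integer $r\ge1$ and every $0<\varepsilon\le1/100$.*

1. *Let $k=\lceil r/(4\varepsilon)\rceil$. For $n\ge k$, some $(r,\varepsilon)$-relaxation has an SDP formulation of size at most $8n^{k+1}$.*
2. *For all $n\ge n_0(r,\varepsilon)$, every SDP formulation of every $(r,\varepsilon)$-relaxation has size at least $n^{cr/\varepsilon}$.*

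The lower bound needs some preparation. The degree of a function on $\{0,1\}^m$ is the degree of its multilinear representation. We call the function *$d$-sos* if it is a sum of squares of functions of degree at most $d$. The *psd rank* of a nonnegative matrix is the least $s$ such that its entries can be written as $Y_i\bullet Z_j$ with $s\times s$ matrices $Y_i,Z_j\succeq0$. We use two published results.

**Proposition 3 (Lee, Raghavendra and Steurer [16], Theorem 1.8).** *Suppose that $g:\{0,1\}^m\to\mathbb R_+$ is not $d$-sos, where $d$ is a positive integer. There is $C>0$ such that, for $n\ge2m$, the matrix with entries $g(z_J)$, indexed by the $m$-subsets $J\subseteq[n]$ and by $z\in\{0,1\}^n$, has psd rank at least $C(n/\log n)^{d/2}$.*

**Proposition 4 (Grigoriev [13], Schoenebeck [18]).** *There are $\kappa>0$ and positive integers $\Delta,N_0$ with the following property. For every $N\ge N_0$ there are $\Delta N$ linear equations modulo 2, each in three distinct variables out of $\xi\in\{0,1\}^N$, and a linear functional $\mathcal E_0$ on the functions of $\xi$, such that:*

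- *every $\xi$ violates at least a quarter of the equations;*
- *$\mathcal E_0[1]=1$, and $\mathcal E_0[p^2]\ge0$ whenever $\deg p\le\kappa N$;*
- *$\mathcal E_0[\pi_C]=1$ for each equation $C$, where $\pi_C$ is the 0/1 function indicating that $C$ holds.*

Grigoriev's knapsack bound [12] yields hard quadratics of rank one that need degree of order $1/\varepsilon$. Adding $r$ disjoint copies does not increase this degree. Proposition 4 yields degree of order $r$, with no gain as $\varepsilon$ decreases. The new step is a quadratic for which the two bounds multiply.

**Proposition 5.** *There is an absolute constant $c_1>0$ with the following property. For all integers $r,M\ge1$ there are integers $1\le\rho\le r$ and $d\ge c_1rM$, and a sum $\Phi$ of $\rho$ squares of affine functions, such that:*

1. *the matrix of the quadratic part of $\Phi$ has trace at most $19\rho M$;*
2. *$\Phi\ge\rho/4$ at all binary points;*
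3. *for every $\theta>0$, the restriction of $\Phi-\theta$ to the binary points is not $d$-sos.*

*Proof.* See the appendix.

*Proof of Theorem 3.* The upper bound uses the disjunctive formulation underlying the separation SDP of [7]. For $1\le k\le n$, let $\mathbf P_k$ consist of the points $(x,z,X)$ such that, for each $k$-subset $K\subseteq[n]$, the following system in the variables $(\lambda_U,x^U,X^U)_{U\subseteq K}$ is feasible:

$$\begin{pmatrix}\lambda_U&(x^U)^T\\ x^U&X^U\end{pmatrix}\succeq0,\qquad 0\le x^U\le\lambda_U(e-\mathbf 1_U)\qquad(U\subseteq K),$$

$$\sum_U(\lambda_U,x^U,X^U)=(1,x,X),\qquad z_i=\sum_{U\not\ni i}\lambda_U\quad(i\in K).$$

This set contains $S$, and the formulation has size $\binom nk2^k(3n+1)\le8n^{k+1}$. For a lifted-concave inequality with indicators in $K$,

$$f(x,z,X)=\sum_U\left[Q\bullet X^U+\alpha^Tx^U+\lambda_U\left(\delta^T(e-\mathbf 1_U)+\gamma\right)\right].$$

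A term with $\lambda_U>0$ is at least $\lambda_Uf(x^U/\lambda_U,e-\mathbf 1_U)\ge0$. A term with $\lambda_U=0$ equals $Q\bullet X^U\ge0$. Thus $\mathbf P_k\subseteq\mathbf L_k$, and Corollary 1 proves the first statement.

For the second statement, put $M=\lfloor1/(100\varepsilon)\rfloor\ge1/(200\varepsilon)$. Take $\rho,d,\Phi$ from Proposition 5, and let $m$ be the number of variables of $\Phi$. Let $\Lambda$ be a Lipschitz constant of $\Phi$ on $[0,1]^m$ for the $\ell_1$ norm. For every $m$-subset $J\subseteq[n]$, the function

$$f_J(x,z):=\Phi(x_J)-\frac\rho4+\Lambda\sum_{i\in J}(z_i-x_i)$$

is at least $\Phi(z_J)-\rho/4\ge0$ on $S$. Its linearization is a lifted-concave inequality of rank at most $r$. Hence $f_J+19\varepsilon\rho M\ge0$ on any $(r,\varepsilon)$-relaxation $P$. At the point $(z,z,zz^T)\in P$, with $z$ binary, the slack of this inequality is $g(z_J)$, where

$$g:=\Phi-\theta,\qquad\theta:=\rho\left(\tfrac14-19\varepsilon M\right)>0 .$$

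The function $g$ is nonnegative on binary points and is not $d$-sos.

We finish with the standard factorization argument [11]. Suppose that $P$ is an affine image of $\{Z\succeq0\mid Z\in\mathcal A\}$, where $\mathcal A$ is an affine space of $s\times s$ matrices. After passing to a face of the cone, we may assume that $\mathcal A$ contains a positive definite matrix. By strong duality, every affine function that is nonnegative on $P$ takes the form $Y\bullet Z+\mu$ on $\mathcal A$, with $Y\succeq0$ and $\mu\ge0$. So the matrix $(g(z_J))$ has psd rank at most $s+1$.

Proposition 3 gives $s+1\ge C(n/\log n)^{d/2}$. For large $n$ we conclude that $s\ge n^{d/3}\ge n^{c_1r/(600\varepsilon)}$. ∎

**Corollary 2.** *For $r,k\ge1$, let $\varepsilon(r,k)$ be the infimum of the $\varepsilon>0$ for which $\mathbf L_k$ is an $(r,\varepsilon)$-relaxation in every dimension. There is an absolute constant $c_2>0$ such that*

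$$c_2\,\frac r{k+r}\ \le\ \varepsilon(r,k)\ \le\ \frac14\,\frac r{k+r}.$$

*Proof.* The upper bound is Corollary 1. If $\mathbf L_k$ is an $(r,\varepsilon)$-relaxation, so is $\mathbf P_k$. When $\varepsilon\le1/100$, Theorem 3 then gives $cr/\varepsilon\le k+1$ on letting $n\to\infty$. Take $c_2=\min\{c,1/100\}$. ∎

So the error term of Theorem 1 is optimal up to an absolute constant for all $r,k\ge1$.

A cut obtained from $\mathbf P_k$ may have rank larger than $r$. Our last result finds a cut that has rank at most $r$ itself.

**Theorem 4.** *Fix an integer $r\ge1$ and a rational $\varepsilon>0$. There is a polynomial-time algorithm that, given a rational point $\bar p=(\bar x,\bar z,\bar X)$, does one of the following:*

- *it returns a lifted-concave inequality of rank at most $r$ that $\bar p$ violates;*
- *it correctly reports that $(\bar x,\bar z,\bar X+\varepsilon I)\in\mathbf R_r$.*

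*Proof.* We may assume that $0\le\bar x\le\bar z\le e$ and $\bar X\succeq0$. Otherwise a violated lifted-concave inequality of rank at most one is found directly. Put $k=\min\{n,\lceil r/(2\varepsilon)\rceil\}$ and $h=\varepsilon/(8rn)$, and let $\mathcal W=h\mathbb Z^r\cap[-n,n]^r$.

For each $k$-subset $K$ and each family $(w_U)_{U\subseteq K}$ of points of $\mathcal W$, consider the following problem. Its variables are $A\in\mathbb R^{r\times n}$, $\alpha$, $\gamma$, and a vector $\delta$ supported on $K$.

$$\begin{aligned}\min\ \ &\operatorname{tr}(A\bar XA^T)+\alpha^T\bar x+\delta^T\bar z+\gamma\\ \text{s.t.}\ \ &2w_U^TAx-\|w_U\|^2+\alpha^Tx+\delta^T(e-\mathbf 1_U)+\gamma\ge0\quad\forall\,U\subseteq K,\ x\in F_U .\end{aligned}\tag{5}$$

The minimum of $a^Tx$ over $F_U$ is $\sum_{i\notin U}\min\{a_i,0\}$. So (5) can be written as a convex quadratic program with $O(2^kn)$ linear constraints. In polynomial time we can find a feasible solution of negative value, or show that there is none [15]. For fixed $r$ and $\varepsilon$ there are polynomially many such programs.

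Since $\|Ax\|^2\ge2w_U^TAx-\|w_U\|^2$, every feasible solution satisfies (3) with $Q=A^TA$. A solution of negative value is therefore a cut of the required kind.

It remains to show that such a solution exists whenever $f(\bar p)<-\varepsilon\operatorname{tr}Q$ for some lifted-concave inequality of rank at most $r$. Valid inequalities with $Q=0$ hold at $\bar p$, so we may scale $f$ to have $\operatorname{tr}Q=1$. Theorem 1 gives a valid $g$ with the same $Q$, with indicators in a $k$-set $K$, and with $g(\bar p)<-\varepsilon/2$. If $k=n$, simply take $g=f$.

Write $Q=A^TA$ with $A\in\mathbb R^{r\times n}$. Let $p_U$ minimize $g(\cdot,e-\mathbf 1_U)$ over $F_U$. By first-order optimality, $A$ and the other coefficients of $g$ satisfy the constraints of (5) with $w_U=Ap_U$.

On the unit box we have $\|Ax\|\le\sqrt n$. Rounding the coordinates of each $w_U$ toward zero into $\mathcal W$ therefore changes the left sides of the constraints by at most $4h\sqrt{rn}\le\varepsilon/2$. Adding $\varepsilon/2$ to $\gamma$ restores feasibility, and the objective value stays negative. ∎

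The tolerance cannot be removed unless P = NP, even for $r=1$. Let $a$ and $b$ be integral, and let $\Lambda$ be an $\ell_1$ Lipschitz constant of $(a^Tx-b)^2$ on the box. Minimize the linearization of $(a^Tx-b)^2+\Lambda e^T(z-x)$ over the convex body $\mathbf R_r\cap\{X_{ii}\le1\ \forall i\}$. The optimal value is $\min_{z\in\{0,1\}^n}(a^Tz-b)^2$, because the corresponding lower bound is a lifted-concave inequality of rank at most one. Exact separation would thus solve Subset Sum by the ellipsoid method [14].

## 6 Discussion and Future Work

Theorem 2 answers the rank question of [7] in terms of the number of indicators. Theorems 3 and 4 answer its question on low-rank separation at the level of worst-case complexity, with an additive tolerance.

Several questions remain. We have not determined the constant in the exponent of Theorem 3, and our lower bound applies only for large $n$. The running time in Theorem 4 has an exponent that is exponential in $r/\varepsilon$, so the algorithm is not meant for computation. Can a violated inequality of rank at most $r$ be found in time $n^{O(r/\varepsilon)}$? Problem (5) also suggests a heuristic that alternates between solving it and updating the vectors $w_U$, which we have not tested. Finally, we do not address the question in [7] about formulations with $O(n)$ variables.

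## References

1. K. M. Anstreicher and S. Burer. Quadratic optimization with switching variables: the convex hull for $n=2$. arXiv:2002.04681, 2020.
2. A. Atamtürk and A. Gómez. Supermodularity and valid inequalities for quadratic optimization with indicators. arXiv:2012.14633.
3. S. Burer and A. N. Letchford. On nonconvex quadratic programming with box constraints. *SIAM Journal on Optimization*, 20(2):1073–1089, 2009.
4. S. Choi, S. Fattahi, A. Gómez, S. Han, and L. Lozano. Convexification of mixed-integer quadratic optimization via decision diagrams. arXiv:2608.22815, 2026.
5. A. De Rosa and A. Khajavirad. Explicit convex hull description of bivariate quadratic sets with indicator variables. arXiv:2208.08703, 2022.
6. S. S. Dey, N. Jiang, A. Kazachkov, A. Lodi, and G. Muñoz. Chvátal-Gomory rounding of eigenvector inequalities for QCQPs. arXiv:2604.00932, 2026.
7. H. Dong and J. Linderoth. On valid inequalities for quadratic programming with continuous variables and binary indicators. In *Proceedings of IPCO*, 2013.
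8. Y. Filmus and E. Mossel. Harmonicity and invariance on slices of the Boolean cube. *Probability Theory and Related Fields*, 175, 2019.
9. A. Frangioni and C. Gentile. Perspective cuts for a class of convex 0-1 mixed integer programs. *Mathematical Programming*, 106:225–236, 2006.
10. A. M. Frieze and M. R. B. Clarke. Approximation algorithms for the $m$-dimensional 0-1 knapsack problem: worst-case and probabilistic analyses. *European Journal of Operational Research*, 15:100–109, 1984.
11. J. Gouveia, P. A. Parrilo, and R. R. Thomas. Lifts of convex sets and cone factorizations. *Mathematics of Operations Research*, 38(2):248–264, 2013.
12. D. Grigoriev. Complexity of Positivstellensatz proofs for the knapsack. *Computational Complexity*, 10(2):139–154, 2001.
13. D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoretical Computer Science*, 259:613–622, 2001.
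14. M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
15. M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics*, 20(5):223–228, 1980.
16. J. R. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. In *Proceedings of STOC*, 2015. arXiv:1411.6317.
17. T. Lee, A. Prakash, R. de Wolf, and H. Yuen. On the sum-of-squares degree of symmetric quadratic functions. arXiv:1601.02311, 2016.
18. G. Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. In *Proceedings of FOCS*, 2008.
19. L. Wei, A. Atamtürk, A. Gómez, and S. Küçükyavuz. On the convex hull of convex quadratic optimization problems with indicators. arXiv:2201.00387, 2022.
20. Y. Zhang, Y. Ouyang, and B. Yang. Quadratic convexification with two switching variables via extreme rays. arXiv:2611.15745, 2026.

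## Appendix

### Proof of Proposition 2

We start with a function of $k$ continuous variables and their indicators that fails to be nonnegative for exactly $\rho-k$ values of the indicators. We then repair each failure with one new continuous variable. For $k=\rho=2$ no repair is needed, and the function is one of the rank-two rays of [20].

**Step 1: the starting function.** For a symmetric $k\times k$ matrix $E$ with zero diagonal, write $E(U)=\sum_{i,j\in U}E_{ij}$. We choose $E$ so that $E(U)\ne0$ whenever $|U|\ge2$, and so that

$$\mathcal T:=\{U\subseteq[k]\mid E(U)>0\}$$

has exactly $\rho-k$ members.

To see that this is possible, begin with a generic matrix, for which the averages $E(U)/(|U|(|U|-1))$, $|U|\ge2$, are distinct. Add a common number to all off-diagonal entries. As this number increases, $|\mathcal T|$ passes through every value from $0$ to $2^k-k-1$. Note that all off-diagonal entries of the chosen $E$ are nonzero.

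Let $G=I+\tau E$, where $\tau>0$ is small. For $u\in\mathbb R^k$ put

$$h(u,z):=(u-\tfrac12e)^TG^{-1}(u-\tfrac12e)-\frac14\sum_{i=1}^k(1-z_i).$$

For $U\subseteq[k]$, let $h_U$ be the restriction of $h(\cdot,e-\mathbf 1_U)$ to the subspace $V_U=\{u\mid u_i=0\ \forall i\in U\}$. Its minimizer and minimum value are

$$a^U=\tfrac12e-\tfrac12G_{[k],U}(G_{UU})^{-1}e,\qquad \mu_U=\tfrac14\left(e^T(G_{UU})^{-1}e-|U|\right)=-\tfrac\tau4E(U)+O(\tau^2).$$

We have $\mu_U=0$ for $|U|\le1$. For small $\tau$, we have $\mu_U<0$ exactly when $U\in\mathcal T$. Also $a^U\to\frac12(e-\mathbf 1_U)$ as $\tau\to0$.

**Step 2: the repair.** For $T\in\mathcal T$ define

$$b_T=\tfrac1k(e-2\cdot\mathbf 1_T),\qquad \sigma_T=\max\{\langle b_T,w\rangle^2\mid w\in V_T,\ \langle w,G^{-1}w\rangle\le1\},$$

$$\beta_T=\sqrt{-\mu_T(1+\sigma_T)},\qquad \ell_T(u)=\langle b_T,u-a^T\rangle+\beta_T .$$

Here $a^T$ is the point $a^U$ for $U=T$, and the same convention applies to $u^T$ and $p^T$ below. For $w\in V_T$,

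$$(h_T+\ell_T^2)(a^T+w)=\mu_T+\langle w,G^{-1}w\rangle+(\langle b_T,w\rangle+\beta_T)^2 .$$

The minimum of this function is $\mu_T+\beta_T^2/(1+\sigma_T)=0$. It is attained at a point $u^T\in V_T$ with $\ell_T(u^T)=\beta_T/(1+\sigma_T)>0$. The convex function $h_T+\max\{\ell_T,0\}^2$ agrees with $h_T+\ell_T^2$ near $u^T$, so $u^T$ minimizes it as well. Thus

$$h_T+\max\{\ell_T,0\}^2\ge0\quad\text{on }V_T. \tag{6}$$

Name the first $\rho$ continuous variables $u_1,\dots,u_k$ and $y_T$ $(T\in\mathcal T)$, and define

$$f:=h(u,z)+\sum_{T\in\mathcal T}v_T^2,\qquad v_T:=y_T+\ell_T(u).$$

The map $(u,y)\mapsto(u,v)$ is an invertible affine change of coordinates. So $f$ is convex in $x$ and has rank $\rho$. It has exactly $k$ indicators. Condition (3) holds for $U\notin\mathcal T$ because $\mu_U\ge0$. It holds for $U\in\mathcal T$ by (6), since $y_U\ge0$. Hence $f\ge0$ is valid.

**Step 3: the zeros.** Let $\mathcal Z=\mathcal T\cup\{U\subseteq[k]\mid |U|\le1\}$, a family of $\rho+1$ sets. For $|U|\le1$ put $u^U=a^U$, so that

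$$u^\emptyset=\tfrac12e,\qquad u^{\{i\}}=\tfrac12(e-Ge_i).$$

For $T\in\mathcal T$, the vector $w=u^T-a^T$ satisfies $\langle w,G^{-1}w\rangle\le-\mu_T$, and so tends to zero with $\tau$. Also $\beta_T\to0$. Hence, for all $U\in\mathcal Z$ and $T\in\mathcal T$,

$$u^U\to\tfrac12(e-\mathbf 1_U),\qquad \ell_T(u^U)\to-\frac{|U\triangle T|}{2k}.$$

Fix $\tau$ so small that $0<u^U_i<1$ for $i\notin U$, and $0<-\ell_T(u^U)<1$ for $U\neq T$.

For $U\in\mathcal Z$ define $p^U=(u^U,y)$ by $y_T=-\ell_T(u^U)$ for $T\ne U$, and by $y_U=0$ if $U\in\mathcal T$. Together with $z=e-\mathbf 1_U$ and any values in $[0,1]$ of the last $n-\rho$ continuous variables, $p^U$ gives a zero of $f$ in $S$.

At $p^U$ we have $v_T=0$ for $T\ne U$, while $v_T>0$ at $p^T$. The $k+1$ points $u^U$ with $|U|\le1$ are affinely independent, since $G$ is nonsingular. It follows that the $\rho+1$ points $p^U$ are affinely independent in $\mathbb R^\rho$.

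**Step 4: uniqueness.** Let $f'(x,z)=q(x)+\langle\delta',z\rangle$ be valid and tight at all zeros of $f$ in $S$. If a coordinate $x_j$ lies in $(0,1)$ at such a zero, then $\partial q/\partial x_j$ vanishes there.

For each $j>k$, some zero of $f$ has $x_j=0$, and it remains a zero for either value of $z_j$. So $\delta'_j=0$.

For $j>\rho$, the affine function $\partial q/\partial x_j$ vanishes on all the sets $\{p^U\}\times(0,1)^{n-\rho}$, whose union affinely spans $\mathbb R^n$. So $q$ depends only on $(u,y)$.

The affine functions $\partial q/\partial y_T$ and $v_T$ both vanish at the $\rho$ affinely independent points $p^U$, $U\ne T$. Therefore $\partial q/\partial y_T=2\theta_Tv_T$ for some number $\theta_T$. Integrating in the coordinates $(u,v)$ gives

$$q=q_0(u)+\sum_{T\in\mathcal T}\theta_Tv_T^2$$

for some quadratic $q_0$.

All $v_T$ vanish at $p^U$ when $|U|\le1$. Stationarity at $p^\emptyset$ therefore gives

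$$q_0(u)=\langle u-\tfrac12e,H(u-\tfrac12e)\rangle+\text{const}$$

with $H$ symmetric. Stationarity at $p^{\{i\}}$ shows that $HGe_i$ is a multiple of $e_i$. So $\Theta:=HG$ is diagonal. Since $H=\Theta G^{-1}$ is symmetric, $\Theta$ commutes with $G$. All off-diagonal entries of $G$ are nonzero, so $\Theta=\theta I$ for some $\theta$. Consequently

$$f'-\theta f=\sum_{T\in\mathcal T}(\theta_T-\theta)v_T^2+\psi(z_1,\dots,z_k)$$

with $\psi$ affine. The zeros with $|U|\le1$ show that $\psi$ vanishes at $e$ and at every $e-e_i$, so $\psi=0$. The zero $p^T$ then gives $\theta_T=\theta$. Hence $f'=\theta f$. ∎

### Proof of Proposition 5

Let $m=4M$, let $|y|$ denote the sum of the entries of $y$, and put

$$\omega_j(t):=\prod_{i=0}^{j-1}(t-i)(m-t-i).$$

This polynomial is nonnegative at $t=0,1,\dots,m$.

**Step 1: averaging over slices.** We need a version for several blocks of Blekherman's description of symmetrized squares; see [8, 17]. We include the standard proof in order to keep track of degrees.

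*Claim.* Let $p(u,y_1,\dots,y_\rho)$ have degree at most $d$, where $u$ is a binary vector and each $y_C\in\{0,1\}^m$. For $t\in\{0,\dots,m\}^\rho$, the average of $p^2$ over all $y$ with $|y_C|=t_C$ for every $C$ equals a finite sum of polynomials of the form

$$g(u,t)^2\prod_C\omega_{j_C}(t_C),\qquad \deg g+\sum_Cj_C\le d. \tag{7}$$

*Proof of the claim.* Consider one block $y\in\{0,1\}^m$. Let $\mathcal V_j$ be the span of the monomials $y^A=\prod_{i\in A}y_i$ with $|A|=j$, taken as an orthonormal basis. Define $\mathsf Uy^A=\sum_{i\notin A}y^{A\cup\{i\}}$, and let $\mathsf D$ be the adjoint of $\mathsf U$. Then $\mathsf{DU}-\mathsf{UD}$ acts on $\mathcal V_j$ as multiplication by $m-2j$.

Put $\mathcal H_j=\mathcal V_j\cap\ker\mathsf D$. For $h\in\mathcal H_j$, induction on $l$ gives

$$\mathsf D\mathsf U^lh=l(m-2j-l+1)\,\mathsf U^{l-1}h. \tag{8}$$

In particular $\|\mathsf Uh\|^2=(m-2j)\|h\|^2$, so $\mathcal H_j=0$ for $j>m/2$.

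The values of $h\in\mathcal H_j$ on the slice $|y|=t$ are zero if $t<j$. Otherwise they are the coefficients of $\mathsf U^{t-j}h/(t-j)!$. By (8), spaces $\mathcal H_j$ with different $j$ are orthogonal on each slice. For $h,h'\in\mathcal H_j$, the same identity shows that the average of $hh'$ on the slice is

$$\frac{\binom{m-2j}{t-j}}{\binom mt}\langle h,h'\rangle=\frac{(m-2j)!}{m!}\,\omega_j(t)\,\langle h,h'\rangle .$$

Moreover, $\mathcal V_j=\mathcal H_j\oplus\mathsf U\mathcal V_{j-1}$, and $\mathsf Ug=(|y|-j+1)g$ at binary points for $g\in\mathcal V_{j-1}$. By induction, every monomial of degree $j$ is a linear combination of functions $|y|^lh$ with $h\in\mathcal H_i$ and $i+l\le j$.

Choose an orthogonal basis of each $\mathcal H_j$, and expand every block in this way. This writes $p$ as a sum of terms $g(u,|y_1|,\dots,|y_\rho|)\prod_Ch_C(y_C)$, one for each tuple of basis elements $h_C\in\mathcal H_{j_C}$, with $\deg g+\sum_Cj_C\le d$. When $p^2$ is averaged, the cross terms vanish. The remaining terms have the form (7). This proves the claim.

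Take $\kappa,\Delta,N_0$ from Proposition 4, and let $r_0=\Delta\max\{N_0,\lceil6/\kappa\rceil\}$.

**Step 2: the case $r<r_0$.** This case is the knapsack bound of [12]. Take $\rho=1$, $d=M$ and $\Phi=(2|y|-m-1)^2$ with $y\in\{0,1\}^m$. The trace is $16M$, and $\Phi\ge1$ at binary points. Also $d\ge rM/r_0$.

Suppose that $\Phi-\theta$ is $d$-sos. By the claim, $(2t-m-1)^2-\theta$ agrees at $t=0,\dots,m$ with a sum of terms $g(t)^2\omega_j(t)$, where $\deg g+j\le M$. Both sides have degree at most $2M\le m$, so they agree for all real $t$. At $t=2M+\frac12$ every $\omega_j$ with $j\le M$ is positive. Hence $-\theta\ge0$.

**Step 3: the quadratic for $r\ge r_0$.** Let $N=\lfloor r/\Delta\rfloor$, so that $N\ge N_0$, $\kappa N\ge6$ and $N\ge r/(2\Delta)$. Take the $\rho=\Delta N$ equations of Proposition 4, with right-hand sides $b_C\in\{0,1\}$.

Replace each $\xi_i$ by the parity of a block of $M$ new binary variables, a substitution that is standard in proof complexity. Let $u$ be the vector of all $NM$ new variables. Let $\sigma_C(u)$ be the sum of the $3M$ variables in the blocks of equation $C$. We now regard $\pi_C$ as a function of $u$. It indicates that $\sigma_C(u)+b_C$ is even, and its degree is at most $3M$.

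Give each equation a further block $y_C\in\{0,1\}^m$, and define

$$\Phi(u,y):=\sum_C\left(2|y_C|-2M-\sigma_C(u)-b_C\right)^2 .$$

The trace is $\rho(4m+3M)=19\rho M$. At a binary point, each violated equation contributes the square of an odd integer. So $\Phi\ge\rho/4$.

It remains to prove the third statement. We take

$$D:=\frac{\kappa NM}2\ge3M,\qquad d:=\lfloor D/3\rfloor\ge\frac D6\ge\frac{\kappa\,rM}{24\Delta}.$$

**Step 4: a functional on the functions of $u$.** For a function $g(u)$, let $\bar g(\xi)$ be its average over all $u$ with block parities $\xi$. Set $\mathcal E[g]=\mathcal E_0[\bar g]$. Then $\mathcal E[1]=\mathcal E[\pi_C]=1$. We show that

$$\mathcal E[g^2]\ge0\quad\text{and}\quad\mathcal E[(1-\pi_C)g]=0\qquad\text{whenever }\deg g\le D. \tag{9}$$

Expand $g$ in the characters $\chi_A(u)=(-1)^{\sum_{i\in A}u_i}$ with $|A|\le D$. Call two sets equivalent if their symmetric difference is a union of blocks. In each class choose a representative $A_0$ of least size. It contains at most half of every block. If $A\triangle A_0$ is a union of $l$ blocks, then $A$ contains at least half of each of them, so $l\le2|A|/M$.

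Therefore $g=\sum_{A_0}\chi_{A_0}(u)\,g_{A_0}(\xi)$, where $\deg g_{A_0}\le2D/M=\kappa N$. A product of characters from different classes has average zero when the block parities are fixed. Hence

$$\mathcal E[g^2]=\sum_{A_0}\mathcal E_0[g_{A_0}^2]\ge0 .$$

The second part of (9) follows from the Cauchy–Schwarz inequality, because $\deg\pi_C\le D$ and $\mathcal E[(1-\pi_C)^2]=\mathcal E[1-\pi_C]=0$.

**Step 5: eliminating the blocks $y_C$.** Suppose that $\Phi-\theta$ is $d$-sos. By the claim, there is a sum $\Sigma(u,t)$ of terms (7) such that

$$\sum_C\left(2t_C-2M-\sigma_C(u)-b_C\right)^2-\theta-\Sigma(u,t)$$

vanishes for all binary $u$ and all $t\in\{0,\dots,m\}^\rho$. This polynomial has total degree at most $2d$.

Divide it successively by the polynomials $W(t_C):=\prod_{i=0}^m(t_C-i)$. The remainder has degree at most $m$ in each $t_C$. For binary $u$ it vanishes on the grid, and hence for all real $t$. So, for binary $u$ and real $t$,

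$$\sum_C\left(2t_C-2M-\sigma_C(u)-b_C\right)^2-\theta=\Sigma(u,t)+\sum_Cq_C(u,t)W(t_C), \tag{10}$$

where each $q_C(u,t)W(t_C)$ has total degree at most $2d$.

Now substitute the affine functions

$$t_C=t_C(u):=M+\tfrac12(\sigma_C(u)+b_C).$$

Their values at binary points lie in $[M,3M]$, and they are integers exactly when $\pi_C(u)=1$. The left side of (10) becomes $-\theta$. We apply $\mathcal E$ to the right side.

The function $q_CW(t_C)$ vanishes whenever $\pi_C=1$. It is thus unchanged on multiplication by $1-\pi_C$, and (9) gives $\mathcal E[q_CW(t_C)]=0$.

Next consider a term (7) of $\Sigma$. Its factors $\omega_{j_C}(t_C)$ are of two kinds.

- If $j_C\le M$, the factor is a product of $2j_C$ affine functions of $u$ that are nonnegative on the cube. Each of these is a nonnegative combination of the functions $1$, $u_i$ and $1-u_i$, which equal their own squares. So the factor is $2j_C$-sos.
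- If $j_C>M$, the function $\pi_C\,\omega_{j_C}(t_C)$ is nonnegative and depends on only $3M$ variables. It is therefore the square of a function of degree at most $3M\le3j_C$, and its own degree is also at most $3j_C$.

Multiply the factors of the second kind by $\pi_C$, one at a time. Throughout this process the factor belonging to $C$ has degree at most $3j_C$, so the whole product has degree at most $3d\le D$. By (9), its value under $\mathcal E$ never changes. The final product is $3d$-sos, so this value is nonnegative.

Thus (10) yields $-\theta\ge0$, and $\Phi-\theta$ is not $d$-sos for any $\theta>0$. The proposition holds with $c_1=\min\{1/r_0,\ \kappa/(24\Delta)\}$. ∎
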